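# Global Convergence and the Sharp Basin of Attraction for Deep Linear Networks on Hyperbolic Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent on deep linear networks under the squared-geodesic loss on hyperbolic space of curvature $K=-k^2$. The known linear convergence theorem needs an initial error that is exponentially small in $k$. We remove this requirement. For whitened, nearly realizable data, gradient descent converges to the global minimizer at every depth and every curvature, from an initialization that uses only the size of the data. It takes $O(S_K(\rho)^2)$ iterations up to a logarithm, where $\rho$ is the radius of the targets and $S_K(\rho)=\sinh(k\rho)/(k\rho)$. For general nondegenerate weights, balanced or not, we prove convergence from a ball of radius $\Theta(1/k)$ and determine its sharp constant. For realizable data, the end-to-end loss has no spurious critical point if $k\rho\le7$, but it can have spurious local minima when $k\rho$ is large.

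## 1 Introduction

Hierarchical data are often represented in hyperbolic space (Nickel and Kiela, 2017; Sala et al., 2018), and networks produce such representations by composing Euclidean layers with the exponential map (Ganea et al., 2018). The geometry matters most when the data lie many curvature lengths from the base point. A convergence theory should therefore cover that regime.

Li et al. began such a theory for deep linear networks. Their main convergence result, Theorem 9, extends the Euclidean guarantee of Arora et al. (2018) to the intrinsic loss. It relies on strong convexity in a tube whose width is exponentially small in $k$. At large curvature, the network must therefore fit the data almost exactly before training starts.

This paper replaces strong convexity by an exact decomposition of the hyperbolic distance. The decomposition controls the gradient along the whole segment from the zero matrix to the solution.

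**Our Contributions.**

1. A **normal form** for the distance in tangent coordinates (Lemma 1).
2. A **linear convergence theorem** on a basin of radius $\Theta(1/k)$ in place of $e^{-\Theta(k)}$, with no balancedness and no assumption on the trajectory (Theorem 3). For realizable data, the curvature factor in its iteration count is at most the square root of the earlier one.
3. A **global convergence theorem** at every negative curvature, with absolute constants and no deficiency margin or rank condition (Theorem 5).
4. A **global landscape theorem** for realizable targets within seven curvature lengths of the base point (Theorem 6).
5. **Sharpness** of the basin and of the constant-step rate, at every depth (Propositions 7 and 8).

Complete proofs are in the appendix.

## 2 Related Work

**Curved targets.** The model and the closest results are due to Li et al., who identified the squared Rauch factor as the cost of a finite step. We state their guarantee in Section 3. Their landscape theorem is confined to the narrow tube, and their sharpness example has one layer and one sample. Mishne et al. (2023) study the numerical behavior of the tangent-space parametrization.

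**Deep linear network optimization.** Arora et al. (2018) treat the square loss under balancedness and a deficiency margin. Min et al. (2023), Xu et al. (2025), and Zhang and Peyré (2026) allow more general losses, under strong convexity or a global Polyak–Łojasiewicz inequality. Proposition 7 shows that the intrinsic loss can violate both. Our global theorem borrows the vanishing last layer of Wu et al. (2019) and the scaling of Chizat et al. (2019), which keeps the Jacobian nearly constant; see also Du and Hu (2019).

**Optimization on manifolds.** Lezcano-Casado (2020) and Criscitiello and Boumal (2020) bound the derivatives of functions pulled back by the exponential map and obtain rates of convergence to stationarity. To reach a global minimizer, we need information on the direction of the gradient as well.

**Nonconvex analysis.** Inequalities that compare the gradient with the direction to a minimizer are standard tools (Candès et al., 2015; Hardt et al., 2018). So is controlling a Jacobian through the length of the trajectory (Oymak and Soltanolkotabi, 2019). We use both. To our knowledge, the geometric inequalities that make them applicable here are new.

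## 3 Preliminaries

**Network and loss.** The target manifold is hyperbolic space of curvature $K=-k^2$, $k>0$, with base point $o$. In orthonormal tangent coordinates the data are $\xi_i\in\mathbb R^{d_0}$ and $\tilde y_i\in\mathbb R^{d_N}$, for $1\le i\le m$. The weights are $W_j\in\mathbb R^{d_j\times d_{j-1}}$, and we write $W_{a:b}=W_b\cdots W_a$ and $A=W_{1:N}$. The intrinsic loss is $\mathcal L_K(W)=\mathcal F(A)$, where

$$\mathcal F(A)=\frac1{2m}\sum_i d_K\big(\exp_o(A\xi_i),\exp_o(\tilde y_i)\big)^2 .$$

Gradient descent is $W(t+1)=W(t)-\eta\nabla\mathcal L_K(W(t))$ with $\eta>0$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm.

**Preconditioner.** Let $J$ be the differential of $W\mapsto A$, and let $\mathcal P_W=JJ^*$. Then

$$\langle G,\mathcal P_WG\rangle=\sum_j\|W_{j+1:N}^\top GW_{1:j-1}^\top\|^2.$$

If all $\|W_j\|_{\rm op}\le M$, the first or last term gives $\mathcal P_W\succeq(\sigma_{\min}(A)/M)^2I$.

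**Data.** As in Li et al., the inputs are whitened throughout: $\frac1m\sum_i\xi_i\xi_i^\top=I$. For every matrix $\Delta$ and all vectors $p_i$, this gives

$$\frac1m\sum_i|\Delta\xi_i|^2=\|\Delta\|^2,\qquad \Big\|\frac1m\sum_ip_i\xi_i^\top\Big\|^2\le\frac1m\sum_i|p_i|^2. \tag{1}$$

Put $S(r)=\sinh r/r$, so that the Rauch factor is $S_K(r)=S(kr)$. Define

$$X=\max_i|\xi_i|,\qquad \rho=\max_i|\tilde y_i|>0,\qquad S_\star=S_K(\rho),\qquad \Phi=\frac1m\sum_i\tilde y_i\xi_i^\top .$$

Nonpositive curvature (Bridson and Haefliger, 1999) and the triangle inequality give

$$|v-u|\le d_K(\exp_ov,\exp_ou)\le|v|+|u|. \tag{2}$$

Whitening and (2) imply

$$\|A-\Phi\|\le\sqrt{2\mathcal F(A)}\le\|A\|+\rho,\qquad\|\Phi\|\le\rho,\qquad1\le X\le\sqrt m. \tag{3}$$

Hence $\mathcal F$ has a global minimizer $A^\star$, with $\|A^\star\|\le2\rho$ and value $\mathcal F^\star\le\rho^2/2$. The **misfit** of the data is

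$$\nu=k\sqrt{2m\mathcal F^\star}.$$

The data are **realizable** if $\nu=0$, and then $A^\star=\Phi$.

**The earlier guarantee.** Let $R=\max(2\|\Phi\|X,\rho)$. Theorem 9 of Li et al. assumes:

- (H1) approximately balanced initial weights, and a curvature-corrected deficiency margin $c'>0$;
- (H2) $\sqrt{2m\mathcal F(A(0))}\,B_K(R)<1$, where $B_K(R)$ bounds the second derivative of $\exp_o$ on the ball of radius $R$;
- (H3) that the segment from each iterate to the minimizer stays in the tube.

It gives an iteration bound of order at least $S_K(R)^2\log(1/\varepsilon)$. Their closed form for the second derivative shows that

$$\frac{k}{B_K(R)}\le\frac{(kR)^2}{\sinh(kR)\cosh(kR)-kR}, \tag{4}$$

which is exponentially small in $kR$.

## 4 Main Results

### 4.1 A Normal Form for the Intrinsic Loss

We begin with one sample at curvature $-1$. Write the target as $u=s\hat u$, with $s\ge0$ and $|\hat u|=1$. Write the prediction as $v=a\hat u+z$, with $z\perp\hat u$. Let $d$ be the distance between $\exp_ov$ and $\exp_ou$.

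**Lemma 1 (Normal form).** *There is a smooth positive function $\beta$, depending on $u$, such that for all $v$*

$$\cosh d=\cosh(a-s)+\tfrac12|z|^2\beta(v),\qquad|\nabla\beta|\le\beta,\qquad0\preceq\nabla^2\beta\preceq\beta I. \tag{5}$$

*Moreover, $\beta(u)=S(s)^2$ and $\beta(0)=\cosh s$.*

*Proof sketch.* The function $\beta$ is a positive mixture of exponentials whose rates are at most one.

Although $\beta$ is exponentially large, its logarithm is 1-Lipschitz. So the Rauch factor cancels from inequalities that involve only the direction of the gradient.

**Lemma 2 (One-point convexity).** *For each $\theta\in(0,2)$ there are $\nu_0,c,C>0$, depending only on $\theta$, with the following property. If $\nu\le\nu_0$, then $A^\star$ is the unique global minimizer. Whenever $kX\|A-A^\star\|\le\theta$, we have $\nabla^2\mathcal F(A)\preceq CS_\star^2I$ and*

$$\langle\nabla\mathcal F(A),A-A^\star\rangle\ge c\max\Big\{\|A-A^\star\|^2,\ \frac{\mathcal F(A)-\mathcal F^\star}{1+k\rho},\ \frac{\|\nabla\mathcal F(A)\|^2}{S_\star^2}\Big\}. \tag{6}$$

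*Proof sketch.* Along $v-u$, the factor $|z|^2$ has logarithmic derivative $2$, while that of $\beta$ is at least $-|v-u|$. The misfit is either absorbed by one large residual or handled by convexity when all residuals are small.

### 4.2 Linear Convergence

**Theorem 3 (Linear convergence on the sharp basin).** *Fix $\theta\in(0,2)$ and $M\ge1$. There are $\nu_0>0$, depending only on $\theta$, and $c,C>0$, depending only on $\theta,N,M$, such that the following holds for every $k>0$. Suppose that $\nu\le\nu_0$, $\rho\le M$, all $\|W_j(0)\|_{\rm op}\le M$, and $\mathcal P_{W(0)}\succeq M^{-1}I$. Let $\chi$ be the condition number of $\mathcal P_{W(0)}$. If*

$$\|A(0)-A^\star\|\le\min\Big\{c,\ \frac{\theta}{kX\sqrt\chi}\Big\},\qquad\eta\le\frac c{S_\star^2}, \tag{7}$$

*then for all $t\ge0$*

$$\|A(t)-A^\star\|^2\le Ce^{-c\eta t}\|A(0)-A^\star\|^2,\qquad\mathcal F(A(t))-\mathcal F^\star\le Ce^{-c\eta t}.$$

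*Proof sketch.* By (6), each step contracts the error in the metric $\mathcal P_{W(t)}^{-1}$. Combining this with the decrease of the loss shows that the trajectory is short, so the metric barely changes.

Theorem 3 contains the large-curvature regime of the earlier theorem. Hypothesis (H1) bounds the weights and gives $\sigma_{\min}(A(0))\ge c'$, so $M$ and $\chi$ are bounded independently of $k$. By (3) and (4), hypothesis (H2) makes both $\nu$ and $kX\|A(0)-A^\star\|$ exponentially small in $kR$. Here both may be constants.

The rate improves as well. For realizable data $R\ge2\rho$, so

$$S_K(R)^2\ge S(k\rho)^2\cosh^2(k\rho)\ge S_\star^4.$$

Theorem 3 needs only $O(S_\star^2\log(1/\varepsilon))$ iterations.

### 4.3 Global Convergence

The normal form also applies far from the solution. A gradient step in $A$ follows the segment $[0,A^\star]$ without amplifying deviations from it.

**Lemma 4 (Tracking).** *There are absolute constants $\nu_0,c,C>0$ such that the following holds. If $\nu\le\nu_0$, $\tau\in[0,1]$, $kX\|A-\tau A^\star\|\le\frac14$, and $0<\gamma\le c/S_\star^2$, then*

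$$\big\|A-\gamma\nabla\mathcal F(A)-\big(\tau+\gamma(1-\tau)\big)A^\star\big\|\le\max\big\{\|A-\tau A^\star\|,\ C\sqrt{\mathcal F^\star}\big\}.$$

*Proof sketch.* Differentiate (5) along $v-\tau u$, and subtract the gradient at $\tau u$.

Suppose the hidden widths are at least $d_0$. Choose matrices $O_1,\dots,O_{N-1}$ of operator norm at most one such that $O_{N-1}\cdots O_1$ has orthonormal columns. Identity matrices padded with zeros will do. Initialize

$$W_j(0)=\Lambda O_j\quad(j<N),\qquad W_N(0)=\Lambda^{1-N}Z,\qquad\|Z\|\le\min\Big\{\rho,\frac1{8kX}\Big\}, \tag{8}$$

where $\Lambda>0$. The choice $Z=0$ is allowed.

**Theorem 5 (Global linear convergence).** *There are absolute constants $\nu_0,c,C,C_0>0$ such that the following holds for every $N\ge1$ and $k>0$. Let $\nu\le\nu_0$ and $\zeta=2+k\rho X$. Use (8) with*

$$\Lambda^N\ge C_0N\rho\,\zeta\log\zeta,\qquad\eta=\gamma\Lambda^{2-2N},\qquad0<\gamma\le c/S_\star^2.$$

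*Then for all $t\ge0$*

$$\mathcal F(A(t))-\mathcal F^\star+\|A(t)-A^\star\|^2\le C\zeta\rho^2e^{-c\gamma t}.$$

*In particular, for $\gamma=c/S_\star^2$ and $\varepsilon\le\rho^2$, accuracy $\varepsilon$ is reached after*

$$T=O\big(S_K(\rho)^2\log(\zeta\rho^2/\varepsilon)\big)$$

*iterations.*

*Proof sketch.* The scaling makes the preconditioner nearly scalar. By Lemma 4, the resulting errors add up without being amplified. The iterates therefore follow $[0,A^\star]$ into the ball of Lemma 2.

None of (H1)–(H3) is assumed, and $\Phi$ may be singular. The constant in the iteration count does not depend on the depth, the widths, or $m$. By (4), every data set that admits (H2) satisfies $\nu\le\nu_0$ once $kR$ exceeds an absolute constant. If the hidden widths are only at least $d_N$, the same proof works with the roles of the first and last layers exchanged.

### 4.4 Landscape of the Intrinsic Loss

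**Theorem 6 (Global gradient dominance).** *There is an absolute constant $\mu>0$ such that, for realizable data with $k\rho\le7$,*

$$\|\nabla\mathcal F(A)\|^2\ge2\mu\,\mathcal F(A)\qquad\text{for every matrix }A.$$

*Proof sketch.* In polar coordinates, the derivative of $\cosh d$ along $v-u$ has an explicit lower bound that is positive for $|u|\le7$.

In the unit Poincaré ball this covers all targets of Euclidean norm up to $0.998$. It also strengthens the earlier theorem for balanced weights. Theorem 3 and Lemma 8 of Li et al. state that, under (H1) and their step-size bound, every step lowers $\mathcal F$ by at least $\frac\eta2(c')^{2(N-1)/N}\|\nabla\mathcal F\|^2$. For realizable data with $k\rho\le7$, Theorem 6 then gives

$$\mathcal F(A(t))\le\big(1-\eta\mu(c')^{2(N-1)/N}\big)^t\mathcal F(A(0)),$$

with neither (H2) nor (H3).

### 4.5 Sharpness of the Basin and the Rate

**Proposition 7 (Spurious critical points).** *Let $\theta>2$. There is an invertible $2\times2$ matrix $\Phi$ such that, for every sufficiently large $k$, some whitened data set realized by $\Phi$ has a non-optimal critical point $A$ of $\mathcal F$ with*

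$$kX\|A-\Phi\|\le\theta.$$

*Both $X$ and $\rho$ stay bounded as $k\to\infty$. If $\theta>4$, then $A$ can be chosen to be a strict local minimum.*

*Proof sketch.* At large curvature a misaligned sample contributes a linear term and a logarithm. Aligned samples contribute a quadratic that can balance them.

Factor this critical point as $W_j=\Lambda I$ for $j<N$ and $W_N=\Lambda^{1-N}A$. Then

$$\mathcal P_WG=\Lambda^{2N-2}G+(N-1)\Lambda^{-2}AA^\top G.$$

A large fixed $\Lambda$ makes $\chi$ as close to one as desired, yet gradient descent never moves. So Theorem 3 is false for every $\theta>2$, at every depth. Theorem 5 still applies to these data sets.

**Proposition 8 (Sharpness of the rate).** *Let the data be realizable, let $d_N\ge2$, and choose $i$ with $|\tilde y_i|=\rho$. Let $W$ be a global minimizer at which $\mathcal P_W$ has finite condition number $\chi$. Then $\nabla^2\mathcal L_K(W)$ has two positive eigenvalues with ratio at least*

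$$\Theta=\frac{|\xi_i|^2}{m\chi}\,S_\star^2.$$

*For every linearly stable constant step, the linearized iteration therefore has a multiplier in $[1-2/\Theta,1)$.*

*Proof sketch.* Rescaling $\Phi$ moves every prediction radially and so does not feel the curvature. A transverse displacement at the farthest target feels $S_\star^2$.

**Scope and limitations.** The results require whitened inputs and a small misfit, and they do not cover positive curvature. Theorem 5 works at a scale where the hidden layers move little. We have not optimized the constants, so for bounded $kR$ we do not claim to cover every instance of the earlier theorem. We also do not claim that the factor $\sqrt\chi$ or the radius $7$ is optimal.

## 5 Conclusion

Negative curvature does not force an exponentially accurate initialization. General nondegenerate weights converge from a ball of radius $\Theta(1/k)$, and suitably scaled weights converge from the zero predictor, even when spurious local minima exist. With a constant step, the remaining exponential cost is the squared Rauch factor at the radius of the targets.

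## References

S. Arora, N. Cohen, N. Golowich, and W. Hu. A convergence analysis of gradient descent for deep linear neural networks. arXiv:1810.02281, 2018.

M. Bridson and A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.

E. Candès, X. Li, and M. Soltanolkotabi. Phase retrieval via Wirtinger flow: Theory and algorithms. *IEEE Transactions on Information Theory*, 2015.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

C. Criscitiello and N. Boumal. An accelerated first-order method for non-convex optimization on manifolds. arXiv:2008.02252, 2020.

S. Du and W. Hu. Width provably matters in optimization for deep linear neural networks. *ICML*, 2019.

O.-E. Ganea, G. Bécigneul, and T. Hofmann. Hyperbolic neural networks. arXiv:1805.09112, 2018.

M. Hardt, T. Ma, and B. Recht. Gradient descent learns linear dynamical systems. *JMLR*, 2018.

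M. Lezcano-Casado. Curvature-dependent global convergence rates for optimization on manifolds of bounded geometry. arXiv:2008.02517, 2020.

Z. Li, T. Iyadomi, L. Jones, S. He, M. Syed, W. Chang, and B. Xiong. The influence of curvature on deep linear networks on Riemannian manifolds. Manuscript with supplementary material.

H. Min, R. Vidal, and E. Mallada. On the convergence of gradient flow on multi-layer linear models. *ICML*, 2023.

G. Mishne, Z. Wan, Y. Wang, and S. Yang. The numerical stability of hyperbolic representation learning. *ICML*, 2023.

M. Nickel and D. Kiela. Poincaré embeddings for learning hierarchical representations. *NeurIPS*, 2017.

S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? *ICML*, 2019.

F. Sala, C. De Sa, A. Gu, and C. Ré. Representation tradeoffs for hyperbolic embeddings. *ICML*, 2018.

L. Wu, Q. Wang, and C. Ma. Global convergence of gradient descent for deep linear residual networks. arXiv:1911.00645, 2019.

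Z. Xu, H. Min, S. Tarmoun, E. Mallada, and R. Vidal. A local Polyak–Łojasiewicz and descent lemma of gradient descent for overparametrized linear models. arXiv:2505.11664, 2025.

S. Zhang and G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.

## Appendix: Proofs

Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. The symbol $\asymp$ means equality up to such constants.

### A.1 Proof of the Normal Form

*Proof of Lemma 1.* Put $y=|z|$ and $r=\sqrt{a^2+y^2}$. The hyperbolic law of cosines reads

$$\cosh d=\cosh s\cosh r-aS(r)\sinh s.$$

At $y=0$ this equals $\cosh(a-s)$. Its derivative in $y$ is $yB(a,y)$, where

$$B=S(r)\cosh s-\frac arS'(r)\sinh s=(\cosh s-\sinh s\;\partial_a)S(r).$$

Let $\omega$ be uniform on the unit sphere of $\mathbb R^3$. Its projection on any unit vector is uniform on $[-1,1]$, so $S(r)=\mathbb E\,e^{a\omega_1+y\omega_2}$. Integrating $yB$ in $y$ gives the identity in (5), with

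$$\beta(v)=\int_0^12\lambda\;\mathbb E\Big[(\cosh s-\omega_1\sinh s)\,e^{a\omega_1}\cosh(\lambda\omega_2|z|)\Big]\,d\lambda .$$

The weights are positive. It therefore suffices to prove the derivative bounds for the smooth functions

$$\phi(v)=e^{a\omega_1}\cosh(q|z|),\qquad\omega_1^2+q^2\le1.$$

By continuity we may take $z\ne0$. On the plane spanned by $\hat u$ and $z$, the function $\phi$ is the average of $e^{a\omega_1\pm qy}$. Hence its gradient, which lies in this plane, has norm at most $\phi$. Its Hessian block on the plane lies between $0$ and $\phi I$. There are no mixed terms with the orthogonal complement, where the Hessian is the scalar $e^{a\omega_1}q\sinh(qy)/y\in[0,\phi]$.

Finally, $\beta(a\hat u)=S(a)\cosh s-S'(a)\sinh s$. Setting $a=s$ and $a=0$ gives the two stated values. ∎

### A.2 Estimates for One Sample

Keep the notation of Section 4.1, and let $p^\perp$ be the component of $p$ orthogonal to $\hat u$. Define

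$$f=\tfrac12d^2,\qquad h=\cosh d-1,\qquad|p|_u^2=\langle p,\hat u\rangle^2+S(s)^2|p^\perp|^2,$$

$$\varphi(d)=\frac h{S(d)}=d\tanh\frac d2\asymp\frac{d^2}{1+d}.$$

**Lemma A.** *The following hold for all vectors $p$.*

*(a) If $\operatorname{dist}(v,[0,u])\le2$, then $\nabla^2f\preceq CS(s)^2I$.*

*(b) If $x=v-u$ has $|x|\le2$, then $h\asymp|x|_u^2$ and*

$$\langle\nabla f,x\rangle\ge(2-|x|)\varphi(d),\qquad|\nabla f|^2\le CS(s)^2\varphi(d),\qquad|\langle\nabla f,p\rangle|\le Cd\,|p|_u .$$

*(c) If $d\le1$, then $\big|\nabla^2f[p,p]-|p|_u^2\big|\le Cd\,|p|_u^2$.*

*(d) Let $\tau\in[0,1]$, suppose $x=v-\tau u$ has $|x|\le\frac12$, and put $n=\nabla f(v)+(1-\tau)u$. There is a number $Y$, independent of $p$, with*

$$\langle n,x\rangle\ge Y\ge\tfrac14|x|^2,\qquad|n|^2\le CS(s)^2Y,\qquad|\langle n,p\rangle|\le C(\sqrt Y+Y)|p|_u .$$

*Proof.* We have $f=\psi(h)$, where $\psi$ is the inverse of $y\mapsto\cosh\sqrt{2y}-1$. The function $\psi$ is smooth and concave on $[0,\infty)$, and $\psi'(h)=1/S(d)\le1$. By (5),

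$$\nabla h=\sinh(a-s)\,\hat u+\beta z+\tfrac12|z|^2\nabla\beta, \tag{9}$$

$$\nabla^2h[p,p]=\cosh(a-s)\langle p,\hat u\rangle^2+\beta|p^\perp|^2+2\langle z,p\rangle\langle\nabla\beta,p\rangle+\tfrac12|z|^2\nabla^2\beta[p,p]. \tag{10}$$

*Part (a).* Comparing power series gives $\cosh s\le2S(s)^2$. Since $\beta$ is convex, $\beta\le2S(s)^2$ on $[0,u]$. Since $\log\beta$ is 1-Lipschitz,

$$\beta(v)\le CS(s)^2\qquad\text{when }\operatorname{dist}(v,[0,u])\le2. \tag{11}$$

In this region $|z|\le2$ and $\cosh(a-s)\le e^2\cosh s$. So (10) is at most $CS(s)^2|p|^2$. Concavity of $\psi$ gives $\nabla^2f\preceq\psi'\nabla^2h$, which proves (a).

*Part (b).* We have $e^{-|x|}\le\beta/S(s)^2\le e^{|x|}$, so (5) gives $h\asymp|x|_u^2$. Using $y\sinh y\ge2(\cosh y-1)$ in (9), we obtain $\langle\nabla h,x\rangle\ge(2-|x|)h$. Dividing by $S(d)$ gives the first inequality.

Equation (9) also gives

$$|\langle\nabla h,p\rangle|\le C\sqrt h\,|p|_u+h|p|. \tag{12}$$

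Since $h\le CS(s)^2$, it follows that $|\nabla h|^2\le CS(s)^2h$. This gives the second inequality. The third follows from (12) and $\sqrt h+h\le2\sinh d$.

*Part (c).* By (2) and (b), $|x|\le d$ and $|x|_u\le Cd$ for $x=v-u$. The first two terms of (10) therefore sum to $(1+O(d))|p|_u^2$. The last two have absolute value at most $C(|x|_u+|x|_u^2)|p|_u^2$. Also $\psi'=1+O(d)$ and $\psi''=O(1)$, and (12) gives $\langle\nabla h,p\rangle^2\le Cd^2|p|_u^2$. The chain rule proves (c).

*Part (d).* Put

$$l=a-s,\qquad\alpha=\langle x,\hat u\rangle=l+(1-\tau)s,\qquad\Gamma=\frac{|z|^2\beta}{2S(d)},\qquad Y=\alpha^2+\Gamma.$$

By (5),

$$S(d)\,\Gamma=\cosh d-\cosh l=\int_{|l|}^dyS(y)\,dy. \tag{13}$$

Since $0\le S'\le S$ on $[0,\infty)$, this integral is at least $|l|\,(S(d)-S(|l|))$. Hence $|l-\sinh l/S(d)|\le\Gamma$. Dividing (9) by $S(d)$ now gives

$$n=\alpha\hat u+\frac\beta{S(d)}z+n',\qquad|n'|\le2\Gamma. \tag{14}$$

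Therefore $\langle n,x\rangle\ge\alpha^2+2\Gamma-2\Gamma|x|\ge Y$.

The middle term of (14) is orthogonal to $\hat u$. By (11), its squared norm is $2\Gamma\beta/S(d)\le CS(s)^2\Gamma$, and also $\Gamma\le CS(s)^2$. These facts give both upper bounds in (d).

Finally, (2) gives $d^2\ge l^2+|z|^2$, so we may restrict the integral in (13) to $[\sqrt{d^2-|z|^2},\,d]$. This interval has length at most $|z|\le\frac12$, so $S(y)\ge e^{-1/2}S(d)$ on it. Hence $\Gamma\ge|z|^2/4$ and $Y\ge|x|^2/4$. ∎

**Passing to the data.** Put $u_i=k\tilde y_i$, $v_i=kA\xi_i$, and $v_i^\star=kA^\star\xi_i$. Let $f_i$ be the function $f$ for the target $u_i$. Let $D_i$ and $D_i^\star$ be the corresponding distances $d$ at $v_i$ and $v_i^\star$. Rescaling the metric gives

$$\mathcal F(A)=\frac1{mk^2}\sum_if_i(v_i),\qquad\nabla\mathcal F(A)=\frac1{mk}\sum_i\nabla f_i(v_i)\xi_i^\top,$$

$$\nabla^2\mathcal F(A)[\Delta,\Delta]=\frac1m\sum_i\nabla^2f_i(v_i)[\Delta\xi_i,\Delta\xi_i].$$

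For $\nu\le1$, (2) and Lemma A(b) give

$$\sum_i(D_i^\star)^2=\nu^2,\qquad|v_i^\star-u_i|\le D_i^\star,\qquad|v_i^\star-u_i|_{u_i}\le CD_i^\star. \tag{15}$$

### A.3 Proof of One-Point Convexity

*Proof of Lemma 2.* Write $\Delta=A-A^\star$, $G=\nabla\mathcal F(A)$, and $\mathcal I=\langle G,\Delta\rangle$. Let $g=1-\theta/2$ and take $\nu_0\le g$. Then $|v_i-u_i|\le\theta+\nu\le2-g$. Lemma A(a) and (1) give the Hessian bound.

To prove (6), fix a small absolute constant $D_*>0$, specified below, and take $\nu_0\le D_*$.

*Case 1: all $D_i\le D_*$.* Both $v_i$ and $v_i^\star$ lie within $CD_*$ of $u_i$ in the norm $|\cdot|_{u_i}$, and hence so does the segment between them. On that segment $d\le\sqrt{2h}\le CD_*$. Choose $D_*$ so small that Lemma A(c) gives $\nabla^2f_i\succeq\frac12I$ there.

Since $\nabla\mathcal F(A^\star)=0$, we have $G=\bar H\Delta$, where $\bar H$ is the average Hessian on $[A^\star,A]$. It satisfies $\frac12I\preceq\bar H\preceq CS_\star^2I$. Thus $\mathcal I\ge\frac12\|\Delta\|^2$ and $\|G\|^2\le CS_\star^2\mathcal I$. Convexity on the segment gives $\mathcal F(A)-\mathcal F^\star\le\mathcal I$.

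*Case 2: some $D_i>D_*$.* Then $\Psi=\sum_i\varphi(D_i)\ge\varphi(D_*)$. Since $d\le C(\sqrt{\varphi(d)}+\varphi(d))$, Lemma A(b) and (15) give

$$mk^2\mathcal I\ge g\Psi-C\sum_iD_iD_i^\star\ge g\Psi-C\nu(\sqrt\Psi+\Psi)\ge\tfrac g2\Psi$$

when $\nu_0$ is small. We may also assume $\nu^2\le\Psi$.

Now $|v_i-u_i|^2\le\min(D_i^2,4)\le C\varphi(D_i)$ and $D_i\le2k\rho+2$. With (1) and Lemma A(b), these imply

$$mk^2\|\Delta\|^2\le C\Psi,\qquad mk^2\mathcal F(A)\le C(1+k\rho)\Psi,\qquad mk^2\|G\|^2\le CS_\star^2\Psi .$$

This proves (6).

*Uniqueness.* By (3), any other global minimizer $A$ has $kX\|A-A^\star\|\le2\nu$. If $2\nu_0\le\theta$, then (6) forces $A=A^\star$. ∎

### A.4 Proof of Linear Convergence

We prove a version for general parametrizations, which is used again in A.6. Let $\pi$ be a smooth map from a Euclidean space to $\mathbb R^{d_N\times d_0}$. Let $J(w)$ be its differential, and put $\mathcal P(w)=J(w)J(w)^*$. Run gradient descent with step $\eta$ on $\mathcal F\circ\pi$ from $w_0$, and write

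$$A_t=\pi(w_t),\qquad\Delta_t=A_t-A^\star,\qquad E_t=\mathcal F(A_t)-\mathcal F^\star,\qquad G_t=\nabla\mathcal F(A_t).$$

**Lemma B.** *Let $\theta\in(0,2)$, $M\ge1$, and $b\ge\rho$. On the ball of radius $b$ about $w_0$, suppose that $\|J\|_{\rm op}\le M$ and that $J$ is $(M/b)$-Lipschitz. Suppose $\mathcal P(w_0)\succeq M^{-1}I$, with condition number $\chi$. There are $\nu_0(\theta)>0$ and constants $c_0,c,C>0$, depending only on $\theta$ and $M$, such that if*

$$\nu\le\nu_0,\qquad\|\Delta_0\|\le\min\{c_0b,\ \theta/(kX\sqrt\chi)\},\qquad\eta\le c_0/S_\star^2,$$

*then $\|\Delta_t\|^2\le Ce^{-c\eta t}\|\Delta_0\|^2$ and $E_t\le Cb^2e^{-c\eta t}$ for all $t$.*

*Proof.* In this proof, constants may depend on $\theta$ and $M$. The constant $c_0\le1$ is chosen last.

*Step 1: Normalization.* Replace $(w,A,\tilde y_i,k)$ by $(w/b,A/b,\tilde y_i/b,bk)$. This divides the loss by $b^2$ and preserves the iteration, $\eta$, $\nu$, and $S_\star$. So we may assume $b=1$ and $\rho\le1$.

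Put $a_0=\|\Delta_0\|$, which we may assume is positive, and $\kappa=1+k\rho$. By (3) and the hypotheses,

$$\kappa a_0\le3,\qquad E_0\le8. \tag{16}$$

Let $\theta'=1+\theta/2$, and let $\mathcal B$ be the ball of Lemma 2 for $\theta'$. The map $\mathcal P$ is $2M^2$-Lipschitz. Put $C_1=4M^3$. Choose $r_0\in(0,\frac12]$ so small that $e^{C_1r_0}\theta\le\theta'$ and $\mathcal P\succeq(2M)^{-1}I$ within distance $2r_0$ of $w_0$. For $w,w'$ in that region,

$$\mathcal P(w')^{-1}\preceq e^{C_1|w'-w|}\,\mathcal P(w)^{-1}. \tag{17}$$

Define

$$\delta_t=|w_{t+1}-w_t|,\qquad\ell_t=\sum_{j<t}\delta_j,\qquad\mathcal I_t=\langle G_t,\Delta_t\rangle,$$

$$\|\Delta\|_t^2=\langle\Delta,\mathcal P(w_t)^{-1}\Delta\rangle,\qquad V_t=e^{-C_1\ell_t}\|\Delta_t\|_t^2.$$

We prove by induction that $\ell_t\le r_0$ and $V_t\le V_0$. Assume both hold up to time $t$.

*Step 2: One step.* If $\|\Delta\|_t\le\|\Delta_t\|_t$, then (17) and $V_t\le V_0$ give $\|\Delta\|\le e^{C_1r_0}\sqrt\chi\,a_0$. So the ellipsoid

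$$\{A:\|A-A^\star\|_t\le\|\Delta_t\|_t\}$$

lies in $\mathcal B$. By (6), $\|G_t\|\le CS_\star^2\|\Delta_t\|\le CS_\star^2$. Thus $\delta_t\le Cc_0\le r_0$, and Taylor's formula gives

$$A_{t+1}=A_t-\eta\mathcal P(w_t)G_t+R_t,\qquad\|R_t\|\le M\delta_t^2,\qquad\|A_{t+1}-A_t\|\le M\delta_t .$$

By (6) again, $\delta_t^2\le C\eta^2S_\star^2\mathcal I_t$. For small $c_0$,

$$\|\Delta_{t+1}\|_t^2\le\|\Delta_t\|_t^2-2\eta\mathcal I_t+C\delta_t^2\le\|\Delta_t\|_t^2-\eta\mathcal I_t .$$

In particular, $[A_t,A_{t+1}]\subset\mathcal B$. Using (17), we get

$$V_{t+1}\le V_t-c\eta\mathcal I_t. \tag{18}$$

The Hessian bound on $\mathcal B$ gives

$$E_{t+1}\le E_t-\frac{\delta_t^2}\eta+CS_\star^2\delta_t^2\le E_t-\frac{\delta_t^2}{2\eta}. \tag{19}$$

*Step 3: Length of the trajectory.* Summing (18) and using (6) and (16) gives

$$\sum_{j\le t}\eta E_j\le C\kappa a_0^2\le Ca_0.$$

By (19), the indices $j\le t$ with $E_j>a_0^2$ form an initial interval. On this interval,

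$$\sum_j\frac{\delta_j^2}{\eta E_j}\le2\sum_j\Big(1-\frac{E_{j+1}}{E_j}\Big)\le2+2\log\frac8{a_0^2}.$$

Here the last summand is bounded by one and each other summand by $\log(E_j/E_{j+1})$. By Cauchy–Schwarz, these steps have total length at most $C\sqrt{a_0\log(8/a_0)}$.

For the remaining indices, (6) gives $\|G_j\|^2\ge\mathcal I_j^2/\|\Delta_j\|^2\ge cE_j/\kappa$. So $\delta_j\ge c\eta\sqrt{E_j/\kappa}$. Together with (19), this gives

$$\delta_j\le C\sqrt\kappa\,\big(\sqrt{E_j}-\sqrt{E_{j+1}}\big),$$

which is trivial when $\Delta_j=0$. These steps have total length at most $C\sqrt\kappa\,a_0\le C\sqrt{a_0}$.

Since $a_0\le c_0$, a small $c_0$ gives $\ell_{t+1}\le r_0$. With (18), this closes the induction.

*Step 4: Rates.* By (6), $\mathcal I_t\ge cV_t$. So (18) gives $V_t\le e^{-c\eta t}V_0$, which is the bound on $\Delta_t$. Since $E_t$ is nonincreasing,

$$\tfrac12\eta t\,E_t\le\sum_{j\ge\lfloor t/2\rfloor}\eta E_j\le C\kappa V_{\lfloor t/2\rfloor}\le Ce^{-c\eta t/2}.$$

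This proves the loss bound when $\eta t\ge1$. When $\eta t<1$, use $E_t\le8$. ∎

*Proof of Theorem 3.* Let $\pi$ be the product map, and take $b=M$. Within distance $M$ of $W(0)$, every factor has operator norm at most $2M$. So the norm and the Lipschitz constant of $J$ are bounded in terms of $N$ and $M$. Apply Lemma B with its constant $M$ enlarged accordingly. ∎

### A.5 Proof of the Tracking Lemma

*Proof of Lemma 4.* Put $Q=A-\tau A^\star$ and $\widehat G=\nabla\mathcal F(A)+(1-\tau)A^\star$. We must bound $\|Q-\gamma\widehat G\|$.

With $x_i=v_i-\tau u_i$, we have

$$kQ\xi_i=x_i-\tau(v_i^\star-u_i).$$

So $|x_i|\le\frac14+\nu\le\frac12$. Let $n_i$ and $Y_i$ be given by Lemma A(d), and put $\bar Y=(mk^2)^{-1}\sum_iY_i$. Then

$$\widehat G=\frac1{mk}\sum_in_i\xi_i^\top+(1-\tau)(A^\star-\Phi),\qquad\|A^\star-\Phi\|^2\le2\mathcal F^\star .$$

By (1), (15), and Lemma A(d),

$$\|Q\|^2\le8\bar Y+4\mathcal F^\star,\qquad\|\widehat G\|^2\le CS_\star^2\bar Y+4\mathcal F^\star.$$

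For small $\nu_0$ we also have

$$\langle n_i,kQ\xi_i\rangle\ge Y_i-C(\sqrt{Y_i}+Y_i)D_i^\star\ge\tfrac12Y_i-C(D_i^\star)^2 .$$

Summing over $i$ gives

$$\langle\widehat G,Q\rangle\ge\tfrac12\bar Y-C\mathcal F^\star-\sqrt{2\mathcal F^\star}\,\|Q\|\ge\tfrac14\bar Y-C\mathcal F^\star .$$

Hence, for $\gamma\le c/S_\star^2$,

$$\|Q-\gamma\widehat G\|^2\le\|Q\|^2-\tfrac\gamma4\bar Y+C\gamma\mathcal F^\star\le\big(1-\tfrac\gamma{32}\big)\|Q\|^2+\tfrac\gamma{32}\,C'\mathcal F^\star .$$

The right side is a convex combination of $\|Q\|^2$ and $C'\mathcal F^\star$, which proves the lemma. ∎

### A.6 Proof of Global Convergence

*Proof of Theorem 5.*

*Step 1: Rescaling.* Let $\Pi$ be the product map, and put $\lambda=\Lambda^N$ and $w=\Lambda^{N-1}W$. Then $A=\pi(w):=\lambda\Pi(w/\lambda)$. The iteration becomes gradient descent on $\mathcal F\circ\pi$ with step $\gamma$. We use the notation of A.4.

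Let $\bar w=(\lambda O_1,\dots,\lambda O_{N-1},0)$. The differential at $\bar w$ is $\dot w\mapsto\dot w_NO_{N-1}\cdots O_1$, so $J(\bar w)J(\bar w)^*=I$. Also

$$|w_0-\bar w|=\|Z\|,\qquad\|A_0\|\le\|Z\|,\qquad\mathcal F(A_0)\le2\rho^2.$$

Within distance $\lambda/N$ of $\bar w$, the factors of $w/\lambda$ have operator norm at most $1+1/N$. So $J$ is $(3N/\lambda)$-Lipschitz there.

Define

$$T_1=\lceil\gamma^{-1}\log(8\zeta)\rceil,\qquad r_\star=C_2\rho\sqrt{\log\zeta},\qquad\delta=18Nr_\star/\lambda.$$

The absolute constant $C_2$ is fixed below, independently of $C_0$. Taking $C_0$ large in terms of $C_2$ ensures

$$\delta\le\tfrac14,\qquad\delta r_\star\le\frac1{8kX}. \tag{20}$$

For $w,w'$ within distance $2r_\star$ of $\bar w$, it follows that

$$\|J(w)\|_{\rm op}\le2,\qquad\|J(w')J(w)^*-I\|_{\rm op}\le\delta. \tag{21}$$

Since $kX\sqrt{2\mathcal F^\star}\le\nu$, a small $\nu_0$ makes the term $C\sqrt{\mathcal F^\star}$ in Lemma 4 at most $1/(8kX)$.

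*Step 2: Following the segment.* Put

$$\tau_t=1-(1-\gamma)^t,\qquad Q_t=A_t-\tau_tA^\star,\qquad L_t=\sum_{j<t}\gamma\|G_j\|.$$

Then $\tau_{t+1}=\tau_t+\gamma(1-\tau_t)$. We claim that for $t\le T_1$,

$$|w_t-\bar w|\le\rho+2L_t,\qquad\|Q_t\|\le\frac1{8kX}+\delta L_t,\qquad\mathcal F(A_t)+\frac\gamma2\sum_{j<t}\|G_j\|^2\le2\rho^2. \tag{22}$$

These inequalities hold at $t=0$. Whenever they hold, Cauchy–Schwarz gives

$$L_t\le2\rho\sqrt{\gamma T_1}\le C\rho\sqrt{\log\zeta}\le r_\star$$

for large $C_2$. So $\|Q_t\|\le1/(4kX)$ by (20). By (3), also $\|A_t\|\le3\rho$ and $\|Q_t\|\le5\rho$.

Assume (22) at some $t<T_1$. Lemma 4 applies and gives $\|A_t-\gamma G_t-\tau_{t+1}A^\star\|\le C\rho$. Hence $\gamma\|G_t\|\le C\rho$, and a large $C_2$ ensures $\rho+2L_{t+1}\le r_\star$. Since $|w_{t+1}-w_t|\le2\gamma\|G_t\|$, the first inequality of (22) holds at $t+1$.

Integrating $J$ along $[w_t,w_{t+1}]$ and using (21), we get

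$$A_{t+1}=A_t-\gamma G_t+R_t,\qquad\|R_t\|\le\delta\gamma\|G_t\|.$$

Lemma 4 now gives

$$\|Q_{t+1}\|\le\max\Big\{\|Q_t\|,\frac1{8kX}\Big\}+\delta\gamma\|G_t\|.$$

This proves the second inequality at $t+1$.

Both $A_t$ and $A_{t+1}$ therefore lie within distance $1/(4kX)$ of $[0,A^\star]$. This neighborhood is convex, and on it Lemma A(a) gives $\nabla^2\mathcal F\preceq CS_\star^2I$. Thus

$$\mathcal F(A_{t+1})\le\mathcal F(A_t)-\big(1-\delta-C\gamma S_\star^2\big)\gamma\|G_t\|^2\le\mathcal F(A_t)-\tfrac\gamma2\|G_t\|^2.$$

This proves the third inequality and closes the induction.

*Step 3: Entering the basin.* We have $1-\tau_{T_1}\le1/(8\zeta)$ and $\|A^\star\|\le2\rho$. Hence

$$\|A_{T_1}-A^\star\|\le\min\Big\{5\rho,\ \frac1{2kX}\Big\}.$$

By (21), $\mathcal P(w_{T_1})\succeq\frac34I$, and its condition number is at most $5/3$.

Let $c_0$ be the constant of Lemma B for $\theta=1$ and $M=2$. Put $b=5\rho/c_0$, and take $C_2$ large enough that $b\le r_\star$. On the ball of radius $b$ about $w_{T_1}$, we have $\|J\|_{\rm op}\le2$, and the Lipschitz constant of $J$ is at most $3N/\lambda\le1/r_\star\le2/b$.

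Lemma B therefore applies from time $T_1$, with absolute constants. It gives

$$E_t+\|\Delta_t\|^2\le C\rho^2e^{-c\gamma(t-T_1)}\qquad(t\ge T_1).$$

For $t<T_1$ the same bound follows from Step 2. We may assume $c\le1$, and then $e^{c\gamma T_1}\le C\zeta$. ∎

### A.7 Proof of the Landscape Theorem

*Proof of Theorem 6.*

*Step 1: A polar identity.* Consider one sample, with $r=|v|>0$ and $0<s=|u|\le7$. Put

$$l=r-s,\qquad q=rs-\langle u,v\rangle\ge0,\qquad L(r)=\frac{S'(r)}{S(r)}=\coth r-\frac1r.$$

The function $L$ is positive and increasing. The law of cosines reads

$$h=\cosh l-1+h_2,\qquad h_2=S(r)S(s)q. \tag{23}$$

Let $\partial$ denote the derivative in $v$ along $v-u$. Then $\partial r=l+q/r$ and $\partial q=q(1+s/r)$. Also

$$\frac qr\sinh l=h_2\,s(\coth s-\coth r).$$

Differentiating (23) therefore gives

$$\partial h=l\sinh l+h_2\Big[2+sL(s)+(r-2s)L(r)+\frac qrL(r)\Big].$$

Since $sL(s)\ge s-1$, the bracket is at least $g(r,s):=1+s+(r-2s)L(r)$.

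*Step 2: Positivity.* The function $g$ is affine in $s$, and $g(r,0)\ge1$. At the other endpoint,

$$g(r,7)=8-(14-r)L(r)=r+\frac{14}r-7-\frac{2(14-r)}{e^{2r}-1}.$$

We bound this on three ranges:

- For $r\le2$, it is at least $8-14L(2)>0.47$.
- For $2\le r\le3$, it is at least $\frac23-24/(e^4-1)>0.21$.
- For $r\ge3$, it is at least $2\sqrt{14}-7-22/(e^6-1)>0.42$.

So $g\ge\frac15$ for all $r>0$ and $s\in[0,7]$. For $r\ge28$ we also have $g\ge r/3$ and $l\ge3r/4$.

Now use $l\sinh l\ge\max(2,|l|)(\cosh l-1)$ and $d\le r+7$. These give $\partial h\ge c(1+d)h$, and hence

$$\langle\nabla f,v-u\rangle\ge c(1+d)\varphi(d)\ge c\,d^2.$$

The cases $r=0$ and $s=0$ follow by continuity.

*Step 3: Averaging.* For realizable data, $v_i-u_i=k(A-\Phi)\xi_i$. Thus $\langle\nabla\mathcal F(A),A-\Phi\rangle\ge c\mathcal F(A)$. Cauchy–Schwarz and (3) finish the proof. ∎

### A.8 Proofs of Sharpness

*Proof of Proposition 7.*

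*Step 1: A misaligned sample.* Let $v=u+\alpha\hat u+z$, with $(\alpha,z)$ in a compact set on which $z\ne0$. Let $s\to\infty$. In (23) we have $r=\sqrt{(s+\alpha)^2+|z|^2}$, and

$$r-s\to\alpha,\qquad q=\frac{s|z|^2}{r+s+\alpha}\to\frac{|z|^2}2,\qquad\frac{S(r)}{S(s)}\to e^\alpha.$$

All three limits hold in $C^2$. Since $d=\log\big(1+h+\sqrt{h(h+2)}\big)$,

$$d=2\log S(s)+\alpha+2\log|z|+o(1)\qquad\text{in }C^2. \tag{24}$$

*Step 2: The data.* Choose $\vartheta\in(2,\theta)$ with $\vartheta\ne4$, taking $\vartheta>4$ if $\theta>4$. Put

$$b=\frac{\vartheta-2}{\vartheta^2},\qquad H_k=2\log S(\sqrt2k),\qquad n=\lceil2bH_k\rceil.$$

For a small fixed $\delta>0$, let $\Phi=\operatorname{diag}(1,1/\delta)$. The $m=2n+2$ inputs are the two vectors

$$\xi_\pm=\sqrt2\,(\cos\delta,\ \pm\delta\sin\delta),$$

together with $n$ copies each of $(a_1,0)$ and $(0,a_2)$. The numbers $a_1,a_2>0$ are determined by whitening. The targets are $\Phi\xi_i$. As $k\to\infty$, we have $a_1,a_2,X\to\sqrt2$, and $\rho$ stays bounded.

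*Step 3: The limiting loss.* Consider the diagonal matrices

$$A(y)=\Phi+\frac1{\sqrt2k}\operatorname{diag}(y_1,y_2),$$

for which $kX\|A(y)-\Phi\|\to|y|$. For the inputs on the axes, prediction and target are collinear, and $d=a_j|y_j|/\sqrt2$. For $\xi_\pm$ we have $s=\sqrt2k$ and

$$\alpha=y_1\cos^2\delta+\delta y_2\sin^2\delta,\qquad|z|=\sin\delta\cos\delta\,|y_1-\delta y_2|.$$

By (24), the function $\big(mk^2\mathcal F(A(y))-H_k^2\big)/(2H_k)$ converges in $C^2$ near $(-\vartheta,0)$. Up to an additive constant, its limit is

$$U_\delta(y)=\tfrac b2|y|^2+y_1\cos^2\delta+\delta y_2\sin^2\delta+2\log|y_1-\delta y_2|.$$

The function $U_0$ has a critical point at $(-\vartheta,0)$, with the nonsingular Hessian

$$\operatorname{diag}\big((\vartheta-4)/\vartheta^2,\ b\big).$$

A nondegenerate critical point and its signature persist under $C^2$-small perturbations. Take first $\delta$ small and then $k$ large. We obtain a critical point $y\ne0$ of $y\mapsto\mathcal F(A(y))$ with $kX\|A(y)-\Phi\|\le\theta$. Its Hessian is positive definite if $\vartheta>4$.

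*Step 4: Off-diagonal directions.* The reflection $\Sigma=\operatorname{diag}(1,-1)$ commutes with $\Phi$ and permutes the inputs up to sign. Hence $\mathcal F(\Sigma A\Sigma)=\mathcal F(A)$. At a diagonal matrix the gradient is therefore diagonal, and the Hessian does not couple diagonal with off-diagonal directions. So $A(y)$ is a critical point of $\mathcal F$. By (3), its loss is positive, whereas $\mathcal F^\star=0$.

An off-diagonal perturbation moves each prediction on an axis transversally. By (9) and (10), the second derivative of $f_i$ in a unit transverse direction is $\beta/S(d)$. This grows exponentially in $k$, because $|v_i-u_i|$ is bounded and $|u_i|\ge k$. By (24), the two remaining samples have Hessians of size $O(k)$. So the off-diagonal block is positive definite for large $k$. When $\vartheta>4$, the point $A(y)$ is a strict local minimum. ∎

*Proof of Proposition 8.* By Lemma A(c), the Hessian $H=\nabla^2\mathcal F(\Phi)$ satisfies

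$$H[\Delta,\Delta]=\frac1m\sum_j|\Delta\xi_j|_{u_j}^2\ge\|\Delta\|^2.$$

Equality holds for $\Delta=\Phi$, so $\lambda_{\min}(H)=1$. For a unit vector $p\perp\tilde y_i$, the direction $\Delta=p\xi_i^\top/|\xi_i|$ gives $\lambda_{\max}(H)\ge S_\star^2|\xi_i|^2/m$.

Since $J$ is surjective, the minimizer $W$ has $\nabla\mathcal F(A)=0$. Surjectivity also rules out a layer narrower than $\min(d_0,d_N)$, so $\Phi$ is representable and $A=\Phi$. Hence $\nabla^2\mathcal L_K(W)=J^*HJ$. Its positive eigenvalues are those of $\mathcal P_W^{1/2}H\mathcal P_W^{1/2}$. The largest and smallest of them therefore satisfy

$$\frac{\lambda_+}{\lambda_-}\ge\frac{\lambda_{\max}(H)}\chi\ge\Theta.$$

Linear stability requires $\eta\lambda_+\le2$, and then $1-2/\Theta\le1-\eta\lambda_-<1$. ∎
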